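# FedSift: The Optimal Cost of High-Accuracy Federated Optimization, and the Price of Nesting

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance-reduced federated methods slow down as a problem becomes ill-conditioned. The classical alternative, a cutting-plane method that polls all $m$ clients at every step, needs $O(md\log(1/\epsilon))$ client oracle calls in dimension $d$. We propose FedSift, which minimizes an average of arbitrarily heterogeneous convex functions with $\tilde O(m\sqrt d\log(1/\epsilon))$ calls, plus a polynomial term that does not depend on $m$. We prove a matching lower bound, which holds even when each contacted client may take polynomially many local gradient or proximal steps. This determines the high-accuracy complexity of convex finite sums with many components, up to logarithmic factors in $m$. We then show that the saving is impossible for nested problems: convex minimax, compositional and bilevel problems require $\Omega(md)$ calls, which is tight for the first two up to a logarithm.

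## 1 Introduction

A federated server learns about its objective only by contacting clients (McMahan et al., 2017). When clients are numerous and hold different data, the basic cost is the total number of calls made to them. Control variates remove the effect of heterogeneity for single-level problems (Karimireddy et al., 2020; Mitra et al., 2021). FedNest (Tarzanagh et al., 2022) brought this idea to bilevel, minimax and compositional problems, and treated all three in one framework.

These guarantees are polynomial in a condition number. Cutting-plane methods avoid that dependence, but they poll every client about $d$ times per digit of accuracy. Two questions follow. *How many client calls are needed when conditioning is arbitrary? Is the answer the same for nested and single-level problems?*

**Contributions:** We answer both questions for convex problems with many clients (Table 1).

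- **Fewer client calls.** FedSift makes $\tilde O(\sqrt d\log(1/\epsilon))$ calls per client on average. It assumes no smoothness, no strong convexity and no similarity between clients.
- **Optimality, with local training allowed.** Every method must contact clients $\tilde\Omega(m\sqrt d\log(1/\epsilon))$ times.
- **The inner problem of bilevel learning.** For condition number $\kappa\gtrsim m$, the complexity is $\tilde\Theta(\min\{\sqrt{m\kappa},\,m\sqrt d\})$. Accelerated variance reduction is therefore optimal up to $\kappa\approx md$, and not beyond.
- **The price of nesting.** Minimax, compositional and bilevel problems need $\Omega(md)$ calls. With one client, convex minimization and convex–concave minimax both cost $\tilde\Theta(d)$. With many clients they differ by a factor $\sqrt d$.

| Problem | Classical upper bound | Optimal cost (this paper) |
|---|---|---|
| Single-level, convex | $md\log(1/\epsilon)$ | $m\sqrt d\log(1/\epsilon)$ |
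| Inner problem, $\kappa\gtrsim m$ | $\min\{\sqrt{m\kappa},md\}$ | $\min\{\sqrt{m\kappa},m\sqrt d\}$ |
| Minimax, convex–concave | $md$ | $md$ |
| Compositional, convex | $md$ | $md$ |

*Table 1: Client oracle calls at high accuracy, omitting logarithmic factors other than those shown. The first two rows assume that $m$ exceeds a fixed polynomial in $d$ and the number of digits required.*

## 2 Federated Problems & FedSift

We first fix the model and then describe the method.

**Notation.** $\mathbb B$ is the Euclidean unit ball. For $\epsilon\in(0,1/2]$, let $N=\lceil d\log_2(8/\epsilon)\rceil$. The letter $C$ denotes sufficiently large absolute constants. Tildes hide polylogarithmic factors.

### 2.1 Preliminaries on Federated Optimization

The **single-level** problem is
$$\min_{x\in\mathbb B}\ f(x)=\frac1m\sum_{i=1}^m f_i(x).\tag{1}$$

**Assumption 1.** Each $f_i:\mathbb R^d\to\mathbb R$ is convex and 1-Lipschitz.

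A *query* to client $i$ at $x$ returns $f_i(x)$ and a subgradient. An algorithm *solves* (1) if, on every instance, it returns a point of $\mathbb B$ with error at most $\epsilon$ with probability at least $2/3$.

Our lower bound for (1) allows more. A *proximal query* $(x,\gamma)$, with $\gamma\ge0$, returns
$$p=\arg\min_u\{\gamma f_i(u)+\tfrac12\|u-x\|^2\}$$
and the germ of $f_i$ at $p$. The case $\gamma=0$ includes ordinary queries. A *contact* is a maximal run of consecutive queries to one client. The algorithm remembers all answers. A communication round in which $k$ clients perform local training thus counts as at most $k$ contacts.

The **nested** problems are those of Tarzanagh et al. (2022):

- *Minimax:* $\min_x\max_y\frac1m\sum_i f_i(x,y)$.
- *Compositional:* $\min_x\frac1m\sum_i f_i\big(\frac1m\sum_j r_j(x)\big)$.
- *Bilevel:* $\min_x\frac1m\sum_i f_i(x,y^*(x))$, where $y^*(x)$ minimizes $\frac1m\sum_i g_i(x,\cdot)$.

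Here a query returns one client's values and gradients, or one Jacobian–vector or Hessian–vector product.

### 2.2 Proposed Algorithm: FedSift

Add $2(\|x\|-1)_+$ to every $f_i$. The functions become 3-Lipschitz, and $f$ has a global minimizer $x^*\in\mathbb B$ that solves (1). Write $f^*=f(x^*)$. Then $f(x)-f^*\ge(\|x\|-1)_+$, and projection onto $\mathbb B$ does not increase $f$.

Each epoch starts from an *anchor* $c$ with error at most $H$, and halves $H$. As in SVRG, we take subgradients $g_i$ at $c$ and work with the remainders
$$D_i(x)=f_i(x)-f_i(c)-\langle g_i,x-c\rangle .$$
These are convex, nonnegative and 6-Lipschitz. A cohort $\mathcal C$ of $n_0$ independent uniform clients defines
$$K_0=\{x:\|x-c\|\le8,\ D_i(x)\le s\ \ \forall i\in\mathcal C\},\qquad K=\{x\in K_0:\ c-\eta(x-c)\in K_0\}.\tag{2}$$

Let $\nu_\theta$ have density proportional to $e^{\langle\theta,x\rangle}$ on $K$, with mean $z_\theta$ and covariance $\Sigma_\theta$. Sampling from it involves only the cohort. Whenever $\theta$ changes, the server estimates these moments by $\hat z$ and $\hat\Sigma$. We write
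$$|u|=(u^\top\hat\Sigma^{-1}u)^{1/2},\qquad r=\tfrac1{20},\qquad \mathcal E=\{x:|x-\hat z|\le2r\}.$$
All parameters are set in Appendix A. In particular, $T=\tilde O(\sqrt d)$ and $J=O(\log N)$.

**Algorithm 1: FedSift.** Set $c=0$ and $H=6$. While $H>\epsilon$:

1. Query all clients at $c$. Draw $\mathcal C$ and define $K$ by (2).
2. Set $\theta=0$. While $|c-\hat z|>r/2$, add $\frac r4\hat\Sigma^{-1}(c-\hat z)/|c-\hat z|$ to $\theta$.
3. For $\beta=1/H,\,2/H,\dots,2^J/H$, repeat $T$ times:
   - Set $\hat f=\mathrm{Sift}(\theta)$.
   - Find a $\xi$-minimizer $\tilde x$ of $\beta\hat f(x)+\langle\theta,x\rangle+\frac12|x-\hat z|^2$ over $|x-\hat z|\le r$.
   - Add $\hat\Sigma^{-1}(\tilde x-\hat z)$ to $\theta$.
4. Set $\hat f=\mathrm{Sift}(\theta)$. Find an $(H/20)$-minimizer $p$ of $\hat f$ over $|x-\hat z|\le r$.
5. Draw the new anchor $c$ uniformly from $\mathcal Q=\{x\in\mathcal E:\hat f(x)\le\hat f(p)+H/5\}$. Halve $H$.

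Return the projection of $c$ onto $\mathbb B$.

### 2.3 Key Challenge: Finding the Clients That Matter

Sampling handles clients whose remainders are small. At high accuracy, however, a few clients with large remainders can determine the solution. Finding them takes a pass over the population, and which clients they are changes as the iterate moves.

One pass must therefore certify a whole region, using very few queries per client. The regions must also be large enough that about $\sqrt d$ of them lead to the optimum. The measures $\nu_\theta$ meet both needs.

### 2.4 Client Screening: Sift

**Algorithm 2: $\hat f=\mathrm{Sift}(\theta)$.**

1. Draw $L=O(\log(mN))$ points from $\nu_\theta$ and query every client at them.
2. Let $I$ be the set of clients with $D_i>2s$ at one of these points.
3. Draw independent uniform clients $i_1,\dots,i_{n_1}$. With $g=\frac1m\sum_i g_i$, return
$$\hat f(x)=f(c)+\langle g,x-c\rangle+\frac1m\sum_{i\in I}D_i(x)+\frac1{n_1}\sum_{l=1}^{n_1}\mathbf 1[i_l\notin I]\,D_{i_l}(x).$$

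If $D_i$ is large anywhere in $\mathcal E$, convexity makes it large on a half-space of constant $\nu_\theta$-measure, so client $i$ is caught. On the other hand, every test point is acceptable to the random cohort, so few clients are caught. Hence $\hat f$ is accurate on $\mathcal E$ and cheap to evaluate.

## 3 Complexity Analysis for FedSift

This section states the results. Proofs are in Appendices A–C.

**Theorem 3.1.** *Under Assumption 1, FedSift solves (1) with*
$$O\big(m\sqrt d\,\log(1/\epsilon)\,\log^4(mN)\big)+N^{O(1)}$$
*queries, all at points of $15\mathbb B$.*

**Theorem 3.2.** *Let $m\ge2$, $d\ge C\log(Qd)$ and $\epsilon\le(md)^{-C}$. Any randomized algorithm that solves (1) under Assumption 1 with at most $Q$ proximal queries needs, in the worst case,*
$$\Omega\left(m\sqrt{\frac d{\log(Qd)}}\cdot\frac{\log(1/\epsilon)}{\log(md)}\right)$$
*contacts.*

The total amount of local work $Q$ enters only through a logarithm. Since there are at least as many queries as contacts, taking $Q=m^2$ gives the following.

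**Corollary 3.1 (Single-Level).** *If $m\ge N^C$, $d\ge C\log m$ and $\epsilon\le m^{-C}$, the randomized query complexity of (1) is $m\sqrt d\log(1/\epsilon)$, up to factors polylogarithmic in $m$.*

### 3.1 Bilevel Federated Learning

The inner problem of FedNest is a smooth, strongly convex finite sum.

**Corollary 3.2 (Inner Problem).** *Let each $f_i$ be $\mu$-strongly convex and $\kappa\mu$-smooth on $\mathbb R^d$. Consider finding $x$ with $f(x)-f^*\le\epsilon\,(f(0)-f^*)$. This can be done with*
$$\tilde O\big(\min\{m+\sqrt{m\kappa},\ m\sqrt d\}\,\log(\kappa/\epsilon)\big)+(d\log(\kappa/\epsilon))^{O(1)}$$
*queries. Conversely, let $m\ge2$, $\kappa\ge Cm$, $d\ge C\log(Qd)$ and $\epsilon=1/20$. Then any algorithm with at most $Q$ proximal queries needs*
$$\Omega\big(\min\{\sqrt{m\kappa},\ m\sqrt{d/\log(Qd)}\}\big)$$
*contacts.*

A hypergradient is assembled from two such problems and $O(1)$ passes. One problem gives $y^*(x)$. The other is the quadratic whose minimizer is the inverse-Hessian–gradient product. With exact oracles and many clients, both cost $\tilde O(m\sqrt{d_y})$ queries, where $d_y$ is the inner dimension. The dependence on $\kappa$ is logarithmic.

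### 3.2 Minimax Federated Learning

FedSift relies on $D_i\ge0$: remainders cannot cancel, so a small average means that most are small. Bilinear terms can cancel across clients, and this changes the answer.

**Theorem 3.3 (Minimax).** *Let $x$ and $y$ range over the unit balls of $\mathbb R^d$ and $\mathbb R^{d-1}$, with $d\ge C$. Let each $f_i$ be convex–concave and 1-Lipschitz there, and let $\epsilon\le(md)^{-C}$. Finding an $\epsilon$-minimizer of $\max_y f(\cdot,y)$ with probability $2/3$ requires $\Omega(md)$ queries. This holds even if each $f_i$ is a bilinear function plus a linear one.*

The center-of-gravity method with accuracy certificates (Nemirovski et al., 2010) uses $O(md\log(d/\epsilon))$ queries. Polling every client at every step is therefore nearly optimal here.

### 3.3 Compositional Federated Learning

**Corollary 3.3 (Compositional and Bilevel).** *In the same range of $d$ and $\epsilon$, $\Omega(md)$ queries are needed for compositional problems over $\mathbb B$ with linear $r_i$ and a known convex Lipschitz outer function. The same holds for bilevel problems with a convex objective and $\nabla_y^2g_i=I$.*

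For convex Lipschitz compositional objectives whose subgradients are given by the chain rule, one subgradient costs $O(m)$ queries. Cutting planes then attain $O(md\log(1/\epsilon))$.

## 4 Related Work

**Federated learning and finite sums.** Accelerated variance reduction uses $\tilde O(m+\sqrt{m\kappa})$ queries (Allen-Zhu, 2017). Woodworth and Srebro (2016) proved this optimal when the dimension may grow with $m$ and $\kappa$. Arjevani and Shamir (2015) gave round lower bounds in high dimension. For nonsmooth sums, Dong et al. (2022) use a number of queries nearly linear in the total number of variables that the components depend on. In our setting that number is $md$. For linear programs, $\tilde O(\sqrt d)$ iterations suffice (Lee and Sidford, 2014), also in distributed form (Ghadiri et al., 2024). Those methods need the constraints explicitly.

**Nested optimization.** Xiao and Ji (2023) reduced the communication of the hypergradient estimator in FedNest. Recent bounds for bilevel problems include Chen et al. (2025), Pan and Yang (2026), and, for finite sums, Zhou and Niu (2026). They are dimension-free and polynomial in the condition number, and they cover nonconvex outer objectives.

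**Parallel optimization.** Nemirovski (1994), Bubeck et al. (2019) and Chakrabarty et al. (2023) count rounds of polynomially many queries. An upper bound on rounds does not give few queries per client. A lower bound on rounds does not constrain a sequential method that contacts one client at a time.

**Sources of the techniques.**

- The cohort is a form of Clarkson's (1995) constraint sampling.
- The measures $\nu_\theta$ come from simulated annealing (Kalai and Vempala, 2006) and the entropic barrier (Bubeck and Eldan, 2015).
- For minimizing a maximum of losses, Carmon et al. (2021) implement a ball oracle with one pass followed by sampling. Their lower bound hides the links of a chain among many components. We use both ideas.
- Our lower bound also uses a variant of the wall function of Bubeck et al. (2019), and a classical recursion over scales.
- Theorem 3.3 combines a symmetrization argument in the style of Phillips et al. (2012) with the unexplored-corner argument of Braverman et al. (2020).

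## 5 Conclusions

With many heterogeneous clients, each digit of accuracy costs $\tilde\Theta(\sqrt d)$ calls per client for convex minimization, and local training does not reduce this. Nested problems cost $\Omega(d)$ calls per client at high accuracy.

The results have limits. The additive polynomial in Theorem 3.1 has large degree, so FedSift is not a practical method. We do not know whether that term can be reduced to $\tilde O(d\log(1/\epsilon))$, which would settle every $m$. We assume exact oracles, and we do not optimize the number of sequential rounds. Finally, the nested lower bounds count queries, not contacts.

# Appendix

Appendix A analyzes FedSift. Appendix B proves the single-level lower bound and Corollary 3.2. Appendix C treats nested problems. Appendix D states the published facts that we use.

## A Proof for FedSift

**Parameters.** Let $n_e=\lceil\log_2(6/\epsilon)\rceil$ be the number of epochs. Set
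$$T=\lceil C_0\sqrt d\log^2N\rceil,\quad U=3T+2d,\quad J=\lceil\log_2(20U)\rceil,\quad \eta=\frac1{12000\,Ud\,n_e},$$
$$\bar F=1+d\log\tfrac2\eta+2UJ,\qquad \bar B=3T+\tfrac{2d}\eta\log\tfrac4\eta,\qquad \bar R=9d+2(\bar B+\bar F+2T),$$
$$\xi=\tfrac18(2000\bar R)^{-2},\qquad \delta=\xi\,2^{-J}H .$$
The quantities $J$, $\log(1/\eta)$ and $\log(\bar B+\bar F)$ are $O(\log N+\log C_0)$. So a large absolute constant $C_0$ ensures
$$T^2\ge1100\,(\bar F+T)\log(\bar B+\bar F).\tag{3}$$
Let $P=N^{O(1)}$ bound the number of evaluations of any one model $\hat f$. Section A.4 checks that $P$ can be fixed at this point. Finally, set
$$n_0=\big\lceil P\big(d\log(1+192/\epsilon)+\log(1/\eta)\big)\big\rceil,\qquad s=2n_0H/\eta^2 .$$

**Conventions.** Put $\|h\|_\theta^2=h^\top\Sigma_\theta h$, and let $\|\cdot\|_\theta^*$ be the dual norm. Until Section A.4 we assume that samples are exact and that
$$0.99\,\Sigma_\theta\preceq\hat\Sigma\preceq1.01\,\Sigma_\theta,\qquad\|\hat z-z_\theta\|_\theta^*\le r/50.\tag{4}$$
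Then every $x\in\mathcal E$ has $\|x-z_\theta\|^*_\theta\le0.11$, so $\mathcal E\subset K$ by Lemma D.1(c).

**Invariant.** We show that each epoch begins with
$$f(c^\flat)\le f^*+H,\qquad\text{where } c^\flat=c-\eta(x^*-c).\tag{5}$$
This holds for $c=0$ and $H=6$. Since $c$ lies between $c^\flat$ and $x^*$, (5) gives $f(c)\le f^*+H$. Hence $\|c\|\le7$ and $K_0\subset15\mathbb B$.

### A.1 Error of Sift

**Lemma A.1 (Cohort).** *Under (5), with probability at least $1-2\eta$: (i) $x^*\in K$, and (ii) for every $x\in K$, at most $m/P$ clients have $D_i(x)>2s$.*

*Proof.* Let $D=\frac1m\sum_iD_i$. The linear terms cancel in
$$D(c^\flat)+\eta D(x^*)=f(c^\flat)+\eta f^*-(1+\eta)f(c)\le H .$$
By Markov's inequality, some cohort member exceeds $s$ at $x^*$ or $c^\flat$ with probability at most $2n_0H/(\eta s)=\eta$. Both points are within distance 8 of $c$. This proves (i).

Take an $(s/12)$-net of $c+8\mathbb B$ with at most $(1+192/\epsilon)^d$ points. Call a net point bad if more than $m/P$ clients exceed $3s/2$ there. The cohort misses all these clients with probability at most $e^{-n_0/P}$. So, with probability $1-\eta$, some cohort member exceeds $3s/2$ at each bad point. If $x$ violates (ii), its nearest net point is bad, because $D_i$ is 6-Lipschitz. A cohort member then has $D_i(x)>s$, so $x\notin K$. ∎

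**Lemma A.2 (Model).** *Let $\pi\in(0,1)$, and suppose that Lemma A.1(ii) holds. For suitable*
$$L=O(\log(m/\pi)),\qquad n_1=O\big((s/\delta)^2(d\log(1/\delta)+\log(1/\pi))\big),$$
*we have $\sup_{\mathcal E}|\hat f-f|\le\delta$ with probability $1-\pi$. One evaluation of $\hat f$ costs at most $Lm/P+n_1$ queries.*

*Proof.* Suppose that $D_i(x)>2s$ for some $x\in\mathcal E$, and let $v\in\partial D_i(x)$. Then $D_i>2s$ on $\{y:\langle v,y-x\rangle\ge0\}$. By Lemma D.2(a), this set has measure at least $1/e-0.11>1/4$. All such clients therefore enter $I$, except with probability $m(3/4)^L$.

Given this event, $\hat f$ is unbiased for $f$, and its sampled terms lie in $[0,2s]$ on $\mathcal E$. The difference $\hat f-f$ is 12-Lipschitz. Hoeffding's inequality on a $(\delta/24)$-net of $\mathcal E$ gives the error bound. Finally, $|I|\le Lm/P$ by Lemma A.1(ii). ∎

### A.2 Descent Along the Barrier

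Assume from now on that the conclusions of Lemmas A.1 and A.2 hold. Let $\Lambda(\theta)=\log\mathbb E\,e^{\langle\theta,X\rangle}$, with $X$ uniform on $K$. Let $\phi$ be its convex conjugate. Then $\phi\ge0$ and $\phi(z_0)=0$.

For $y\in K$ and $\rho\in(0,1]$, the inclusion $(1-\rho)y+\rho K\subset K$ gives
$$\Lambda(\theta)\ge(1-\rho)\langle\theta,y\rangle+\Lambda(\rho\theta)+d\log\rho.$$
Consequently,
$$\phi((1-\rho)y+\rho x)\le\phi(x)+d\log(1/\rho).\tag{6}$$
Taking $x=z_\theta$ and differentiating at $\rho=1$ yields
$$\langle\theta,y-z_\theta\rangle\le d\qquad\text{for all }y\in K.\tag{7}$$
By (2), the map $x\mapsto c-\eta(x-c)$ sends $K$ into itself. Apply (6) with $x=z_0$, $y=c-\eta(z_0-c)$ and $\rho=\eta/(1+\eta)$. This gives
$$\phi(c)\le d\log(2/\eta).\tag{8}$$

Call $(x,\theta)$ *aligned* if $|x-\hat z|\le r/2$. For an aligned pair, define
$$F=\beta(f(x)-f^*)+\phi(x)\ge0,\qquad B=\Lambda(\theta)-\langle\theta,x^*\rangle .$$

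**Lemma A.3.** *An aligned pair satisfies*
$$\beta(f(x)-f^*)\le B+F+2d,\qquad\|x^*-z_\theta\|_\theta^*\le2(B+F)+9d .$$

*Proof.* Write $z=z_\theta$. Since $2z-x\in K$, (7) gives $\langle\theta,z-x\rangle\le d$. Hence $\phi(z)\le\phi(x)+d$. Using (7) again,
$$-d\le\langle\theta,z-x^*\rangle=B+\phi(z)\le B+\phi(x)+d .$$
This proves the first claim. Next, apply Lemma D.1(c) and (6) to the midpoint of $z$ and $x^*$:
$$\tfrac14\|x^*-z\|_\theta^*-1\le d\log2+\tfrac12\langle\theta,z-x^*\rangle .$$
The second claim follows because $\phi(x)\le F$. ∎

**Lemma A.4 (Initialization).** *Step 2 stops after $O(d\log(1/\eta))$ updates. At that time $(c,\theta)$ is aligned and $B\le\bar B$.*

*Proof.* Let $b(x)=\Lambda(\theta)-\langle\theta,x\rangle$, so that $b\ge-\phi$. Each update $h$ has $\|h\|_\theta\le0.26r$. By Lemma D.1(b) and (4), it changes $b(c)$ by at most
$$-r^2/8+0.26r^2/50+(0.26r)^2\le-r^2/20.$$
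Since $b(c)$ starts at 0, (8) bounds the number of updates. Moreover, $b(c)\le0$ at the end.

The point $y=c-\frac\eta2(x^*-c)$ is the midpoint of $c$ and $c^\flat\in K$. So $\phi(y)\le d\log(4/\eta)$ by (6) and (8). As $b$ is affine,
$$B=b(x^*)=(1+\tfrac2\eta)\,b(c)-\tfrac2\eta\, b(y)\le\tfrac2\eta\,\phi(y)\le\bar B.\qquad∎$$

For the analysis of Step 3, let $x^+$ be the exact solution of its subproblem with the true $f$ in place of $\hat f$. Let $\theta^+$ be the value that the algorithm computes.

**Lemma A.5 (Descent Lemma).** *Suppose that $(x,\theta)$ is aligned and $\|x^*-z_\theta\|_\theta^*\le\bar R$. Then $(x^+,\theta^+)$ is aligned, and there is $\lambda\ge1$ with*
$$F^+\le F-\frac\lambda{1100}+1,\qquad B^+\le\Big(1-\frac1\lambda\Big)B-\frac{F^+}\lambda+1.\tag{9}$$

*Proof.* Since $\beta\delta\le\xi$, the point $\tilde x$ is $3\xi$-optimal for the true subproblem. Strong convexity gives
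$$|\tilde x-x^+|\le\sqrt{6\xi}\le1/(2000\bar R).\tag{10}$$
Put $z=z_\theta$, $h=\theta^+-\theta$, $\Delta=\hat\Sigma^{-1}(x^+-\hat z)$ and $t=\|x^+-z\|_\theta^*$. By (4), both $\|h\|_\theta$ and $\|\Delta\|_\theta$ are at most $1.01r$, and $t\le1.03r$.

*Alignment.* Write
$$z_{\theta^+}-x^+=(z_{\theta^+}-z-\Sigma_\theta h)+(z-\hat z)+(\Sigma_\theta-\hat\Sigma)h+(\tilde x-x^+).$$
By Lemma D.1(a), (4) and (10), these terms have dual norms at most $0.06r$, $0.02r$, $0.011r$ and $0.011r$. Passing to the norm at $\theta^+$ costs a factor of at most $1.06$. Applying (4) at $\theta^+$ gives a distance below $r/2$.

*First inequality.* By Lagrange duality, there is $\lambda\ge1$ such that $x^+$ minimizes
$$\beta f(\cdot)+\langle\theta,\cdot\rangle+\tfrac\lambda2|\cdot-\hat z|^2$$
over $\mathbb R^d$. Moreover, either $\lambda=1$ or $|x^+-\hat z|=r$. In both cases, comparison with $x$ gives
$$\beta f(x^+)+\langle\theta,x^+\rangle\le\beta f(x)+\langle\theta,x\rangle-\tfrac38\lambda r^2+\tfrac12r^2 .$$
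Lemma D.1(c) gives $\phi(x^+)-\phi(x)\le\langle\theta,x^+-x\rangle+t^2$. Adding the two bounds proves the first inequality.

*Second inequality.* Optimality says that $-(\theta+\lambda\Delta)\in\beta\,\partial f(x^+)$. Hence
$$\lambda\langle\Delta,x^+-x^*\rangle\le-\beta(f(x^+)-f^*)-\langle\theta,x^+-x^*\rangle\le-F^+-B+t^2,$$
where the last step uses Lemma D.1(c). By Lemma D.1(b),
$$B^+-B\le\langle\Delta,x^+-x^*\rangle+\langle\Delta,z-x^+\rangle+\langle h-\Delta,z-x^*\rangle+\|h\|_\theta^2 .$$
By (10), the third term is at most $1/1000$. The second term, the fourth term and $t^2/\lambda$ sum to at most $4r^2$. ∎

The two inequalities in (9) explain the exponent $1/2$. A large $\lambda$ decreases $F$, whose range is $\tilde O(d)$. A small $\lambda$ contracts $B$. The two effects balance at $\lambda\approx\sqrt d$.

**Lemma A.6.** *At the end of Step 3 there is an aligned pair $(x,\theta)$ with $f(x)\le f^*+H/20$ and $|x^*-x|\le6U$.*

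*Proof.* Consider the $T$ steps for one value of $\beta$. Suppose that they start with $F_0\le\bar F$ and $B_0\le\bar B$. By induction using (9), $F_k\le\bar F+k$ and $B_k\le\bar B+k$. Lemma A.3 then supplies the hypothesis of Lemma A.5 at each step.

Summing the first inequality in (9) gives $\sum_k\lambda_k\le1100(\bar F+T)$. By Cauchy–Schwarz and (3),
$$\prod_k(1-1/\lambda_k)\le\exp\Big(-T^2\Big/\sum_k\lambda_k\Big)\le\frac1{\bar B+\bar F}.$$
Let $a=F_T-T$. By (9), $a\le F_k$ for every $k\le T$. Therefore
$$B_{k+1}+a\le(1-1/\lambda_k)(B_k+a)+1 .$$
Iterating gives $B_T+F_T\le2T+1\le3T$. By Lemma A.3,
$$\beta(f(x_T)-f^*)\le U,\qquad\|x^*-z_\theta\|_\theta^*\le5U.\tag{11}$$

The first stage starts at $x=c$. It has $F_0\le1+d\log(2/\eta)$ by (8), and $B_0\le\bar B$ by Lemma A.4. Each stage increases $F$ by at most $T$. By (11), doubling $\beta$ adds at most $U$. Also $B_T\le3T\le\bar B$. Thus the starting conditions hold at every stage. Now apply (11) with $\beta=2^J/H$, and use (4). ∎

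### A.3 The Next Anchor

**Lemma A.7.** *The new anchor satisfies (5) for $H/2$ with probability at least $1-1/(100n_e)$.*

*Proof.* Take $x$ from Lemma A.6. Let $R=120U$ and $q=x+(x^*-x)/R$. Then $q\in\mathcal E$ and $f(q)\le f(x)$. Since $\delta\le H/20$,
$$f^*-H/20\le\hat f(p)\le f^*+3H/20 .$$
It follows that $x,q\in\mathcal Q$, and that $f\le f^*+H/2$ on $\mathcal Q$.

Let $t=\eta/(1+\eta)$. The set $\mathcal Q'=(1-tR)\mathcal Q+tRq$ lies in $\mathcal Q$. Its relative volume is at least $1-dR\eta=1-1/(100n_e)$. For $y\in\mathcal Q$,
$$(1-tR)y+tRq=\big[(1-tR)y+t(R-1)x\big]+tx^*\in(1-t)\mathcal Q+tx^*.$$
So every $c\in\mathcal Q'$ has $c^\flat\in\mathcal Q$. ∎

### A.4 Proof of Theorem 3.1

*Subroutines.* The body $K$ contains $c+(\epsilon/6)\mathbb B$ and lies in $c+8\mathbb B$. Testing membership costs at most $2n_0$ queries. An epoch changes $\theta$ at most $N^{O(1)}$ times. By Lemma D.1(a), each change alters $\Sigma_\theta$ by a factor of at most 2. Thus $\|\theta\|$ and $\|\Sigma_\theta^{-1}\|$ are at most $\exp(N^{O(1)})$, with bounds that do not depend on $n_0$ or $s$.

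The model $\hat f$ is convex and 15-Lipschitz. Hence $\mathcal Q$ contains a ball of radius $\exp(-N^{O(1)})$ about $p$. By Lemmas D.2(c) and D.3, Steps 3–5 evaluate each model at most $P=N^{O(1)}$ times. This bound does not depend on $n_0$ or $s$, so the parameter choices are not circular.

*Failure probability.* Sift is called $S=O(n_eJT)$ times. Use Lemma A.2 with $\pi=1/(100S)$, so that $L=O(\log(mN))$ and $n_1=N^{O(1)}$. By Lemma D.2(b), $N^{O(1)}$ samples per estimate make (4) hold throughout with probability $0.99$. Choose the sampling accuracies so that the total variation errors sum to at most $0.01$. For $\mathcal Q$, accuracy $1/(200n_e)$ is enough.

A union bound with Lemmas A.1 and A.7 shows that (5) survives all epochs with probability greater than $2/3$. The output then has error at most $\epsilon$.

*Query count.* Each call to Sift, together with all uses of its model, costs at most
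$$Lm+P(Lm/P+n_1)=2Lm+N^{O(1)}$$
queries, apart from sampling from $\nu_\theta$. That sampling costs $N^{O(1)}\operatorname{polylog}(m)=O(m)+N^{O(1)}$ queries in total. The anchors cost $mn_e$. Since $S=O(\sqrt d\log(1/\epsilon)\log^3N)$, the stated bound follows. On the failure event, stop when this budget is exhausted. ∎

## B Proof for the Single-Level Lower Bound

Notation in this appendix is independent of Appendix A. Put
$$\tau=4\sqrt{\log(100Qd)/d}.$$
Let $T\ge200$ be an even integer with $\tau(T+1)\le1/2$. Such a $T$ exists when $d\ge C\log(Qd)$.

### B.1 The Hard Instance

One *level* consists of uniformly random orthonormal vectors $v_1,\dots,v_T$ and independent uniform *owners* $i_0,\dots,i_{T-1}\in\{1,\dots,m\}$. Put $u_j=\langle v_j,x\rangle$ and $A=3\tau(T+1)$. Define the *links*
$$N_0=A-u_1,\qquad N_j=u_j-u_{j+1}\quad(1\le j<T),$$
and the *wall*
$$W_k(x)=\min_{a\in\mathbb R^k}\Big\{\sqrt{1+\big\|x-\textstyle\sum_{j\le k}a_jv_j\big\|^2}+\tau\|a\|_1\Big\},\qquad w=\tau\max\{2,W_T\}.$$
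Each $W_k$ is convex and 1-Lipschitz, and $\tau\|x\|\le W_k(x)\le1+\|x\|$. Hence
$$\tfrac12\tau^2(1+\|x\|)\le w(x)\le1+\|x\|.\tag{12}$$

Let $x^\dagger=3\tau\sum_j(T+1-j)v_j$, whose norm is at most $1.5\sqrt T$. Set
$$R=2\sqrt T,\qquad M=4mT,\qquad\rho=\frac\tau{4R},\qquad\delta=\frac{\tau^2\rho}{8MR}.$$
Start with $f_i^{[0]}=0$. Using a fresh independent level each time, define
$$f_i^{[\ell]}(x)=m\sum_{j=0}^{T-1}\max\big\{w,\ \mathbf 1[i=i_j]\,N_j\big\}+\max\Big\{w,\ u_T+\delta f_i^{[\ell-1]}\Big(\frac{x-x^\dagger}\rho\Big)\Big\}.\tag{13}$$
Let $f^{[\ell]}$ denote the average over clients.

**Lemma B.1.**

*(a) Each $f_i^{[\ell]}$ is convex and $M$-Lipschitz, with $0\le f_i^{[\ell]}(x)\le M(1+\|x\|)$. The term containing $\delta$ in (13) is at most $w/2$.*

*(b) The average $f^{[\ell]}$ has a minimizer in $R\mathbb B$. With $f_0=2\tau(m-1)T+A$, its minimum is $f_0+\delta\min f^{[\ell-1]}$. Moreover,*
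$$f^{[\ell]}(x)-\min f^{[\ell]}\ge\delta\Big(f^{[\ell-1]}\Big(\frac{x-x^\dagger}\rho\Big)-\min f^{[\ell-1]}\Big).$$

*Proof.* (a) By induction, the term containing $\delta$ is at most
$$\delta M(2R/\rho)(1+\|x\|)=\tau^2(1+\|x\|)/4.$$
This is at most $w/2$ by (12). Its Lipschitz constant is at most $\delta M/\rho\le1$. The growth and Lipschitz constants of (13) are thus at most $1.5mT+2\le M$.

(b) The links telescope: $\sum_jN_j+u_T=A$. Since $w\ge2\tau$, averaging (13) gives
$$f^{[\ell]}(x)\ge f_0+\delta f^{[\ell-1]}\big((x-x^\dagger)/\rho\big).$$
Suppose that $\|x-x^\dagger\|\le\tau/4=\rho R$. Then $W_T(x)\le1.01+\frac32\tau^2T(T+1)<2$, so $w=2\tau$. Also every $N_j$ and $u_T$ is at least $2\tau$. Equality therefore holds on this ball. By induction, the ball contains a minimizer of the right-hand side. ∎

Fix $k<T$, and let $x_\perp$ be the component of $x$ orthogonal to $v_1,\dots,v_k$. Call $x$ *$k$-blind* if $|u_j|\le\frac\tau2\|x_\perp\|$ for all $j>k$.

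**Lemma B.2 (Masking).** *In a neighborhood of a $k$-blind point, $W_T=W_k$, and $|u_j|<w/2$ for all $j>k$. In particular, the maxima in (13) with $j>k$, and its last maximum, all equal $w$ there.*

*Proof.* The strict inequalities $|u_j|<\frac\tau2\sqrt{1+\|x_\perp\|^2}$ hold in a neighborhood. Take optimal coefficients for $W_k$, with residual $e$, and set the remaining coefficients to zero. For $j>k$, the derivative of the square root with respect to $a_j$ has magnitude
$$|u_j|/\sqrt{1+\|e\|^2}<\tau,$$
because $\|e\|\ge\|x_\perp\|$. These coefficients therefore satisfy the optimality conditions for $W_T$.

Finally, $W_k\ge\sqrt{1+\|x_\perp\|^2}$, so $|u_j|<w/2$. The claim about the last maximum uses Lemma B.1(a). ∎

### B.2 Progress of an Algorithm

**Lemma B.3.** *Run an algorithm on $(f_i^{[L]})_i$, with $L\ge1$, using at most $Q$ proximal queries and $mLT/16$ contacts. Express its output in the coordinates of level 1. With probability at least $0.9$, this point is $k$-blind for some $k<T/2$.*

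*Proof.* Order the links by level, from $L$ down to 1, and by $j$ within each level. We run the algorithm against a simulated oracle.

When client $i$ is contacted, test whether it owns the first unrevealed link. If it does, reveal that link, which for link $j$ means revealing $v_{j+1}$. Repeat until a test fails.

Suppose that the current level has $k<T$ revealed vectors. Define a *public* version of $f_i^{[L]}$ by changing that level as follows. Replace $W_T$ by $W_k$. Replace the maxima with $j\ge k$, and the last maximum, by the resulting wall. This function is convex and depends only on revealed data. Use it to answer all queries in the contact. If every link has been revealed, use the true function.

*The simulation is faithful.* Condition on the owners, the algorithm's coins and the revealed vectors. This fixes the next public proximal point. Each unrevealed vector of the current level is uniform on the unit sphere of a subspace of dimension at least $d/2$. It violates blindness at that point with probability at most
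$$2e^{-d\tau^2/16}=1/(50Qd).$$
The same bound holds for the output in level 1, after also conditioning on all other levels. So, with probability at least $0.98$, all these points are blind.

The contacted client does not own link $k$. By Lemma B.2, its public and true functions then agree near the public proximal point. By convexity, this is also the true proximal point, and the two answers coincide.

*Progress is slow.* In the simulation, an unrevealed owner affects the run only through the tests. Extend the run, if necessary, by contacting clients cyclically. Let $G_j$ be the number of distinct clients tested for the $j$th link in our order, up to and including its owner. Given the past, $G_j$ is uniform on $\{1,\dots,m\}$.

Each contact contains at most one failed test. Revealing $n=LT/2$ links therefore takes at least $\sum_{j\le n}(G_j-1)$ contacts. Each summand lies in $[0,m]$ and has mean at least $m/4$. By Hoeffding's inequality, the sum exceeds $nm/8$ with probability at least $1-e^{-n/32}\ge0.95$. In that case fewer than $T/2$ vectors of level 1 are revealed. ∎

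### B.3 Proof of Theorem 3.2

At a point given by Lemma B.3, we have $u_{T/2}\le w/2$. In (13), use the links for $j<T/2$ and the wall for all other terms:
$$f^{[1]}(x)\ge(m-1)Tw+A-u_{T/2}+(T/2+1)w\ge f_0+\tau T.$$
By Lemma B.1(b), the error for $f^{[L]}$ is at least $\delta^{L-1}\tau T$.

The rescaled functions $x\mapsto f_i^{[L]}(Rx)/(MR)$ satisfy Assumption 1, and their average has a minimizer in $\mathbb B$. For these functions the error exceeds $\delta^L$.

Choose $T$ as large as allowed, and set $L=\lfloor\log(1/\epsilon)/\log(1/\delta)\rfloor$. Since $\log(1/\delta)=O(\log(md))$, the hypothesis on $\epsilon$ gives $L\ge1$. An algorithm with at most $mLT/16$ contacts then fails with probability $0.9$ on the random instance. Hence it does so on some fixed instance. ∎

### B.4 Proof of Corollary 3.2

*Upper bound.* The bound $m+\sqrt{m\kappa}$ is that of Allen-Zhu (2017). For the other bound, compute $g=\nabla f(0)$, and replace $f_i$ by $f_i-\langle\nabla f_i(0)-g,\cdot\rangle$. The average is unchanged.

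With $R_*=\|g\|/\mu$, we have $\|x^*\|\le R_*$ and $f(0)-f^*\ge\mu R_*^2/(2\kappa)$. The new functions are $17\kappa\mu R_*$-Lipschitz on $16R_*\mathbb B$. They have convex extensions to $\mathbb R^d$ with the same Lipschitz constant. Rescale, and apply Theorem 3.1 with accuracy $\epsilon/(34\kappa^2)$. Its queries remain where the extensions agree with the functions.

*Lower bound.* Take one level, and put $\gamma=\tau/(2m)$ and $\mu=1/(18\tau T^2)$. Define
$$h_i(x)=\min_y\Big\{f_i^{[1]}(y)+\frac{\|x-y\|^2}{2\gamma}\Big\}+\frac\mu2\|x\|^2 .$$
These functions are $\mu$-strongly convex, with condition number at most $1+36mT^2$. A proximal query to $h_i$ can be answered by one proximal query to $f_i^{[1]}$. So Lemma B.3 applies: with probability $0.9$, the output $x$ has $|u_{T/2}|\le\tau\|x\|/2$.

Each $f_i^{[1]}$ lies above the affine function
$$a_i=2\tau(mT+1)+m\sum_{j<T/2,\ i_j=i}(N_j-2\tau).$$
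The link gradients have squared norms at most 2 and nonpositive pairwise inner products. Hence $\frac1m\sum_i\|\nabla a_i\|^2\le mT$. The minimization in the definition of $h_i$ lowers $a_i$ by $\gamma\|\nabla a_i\|^2/2$. The average $h$ therefore satisfies
$$h(x)\ge f_0+\tau T-\frac\tau2\|x\|-\frac{\tau T}4+\frac\mu2\|x\|^2\ge f_0+\frac{3\tau T}4-\frac{\tau^2}{8\mu}\ge f_0+\frac{\tau T}2 .$$

On the other hand,
$$\min h\le f_0+\tfrac\mu2\|x^\dagger\|^2\le f_0+\tau T/4.$$
Also $h\ge2\tau(mT+1)$ everywhere, and $h(0)\le2\tau(mT+1)+A$. So the initial gap is at most $A\le4\tau T$, and the output retains at least $1/16$ of it. Now choose the largest admissible $T$ with $1+36mT^2\le\kappa$. ∎

## C Proof for Federated Minimax, Compositional, and Bilevel Optimization

### C.1 Supporting Lemma

A *matrix query* $(v,w)$ to $A$ returns $(Av,A^\top w)$.

**Lemma C.1.** *Let $A$ be a $(d-1)\times d$ standard Gaussian matrix. Suppose that an algorithm makes $q\le(d-3)/2$ matrix queries and outputs a unit vector $x$. Then $\Pr(\|Ax\|\le t)\le3d^2t$ for all $t\in(0,1]$.*

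*Proof.* Add $x$ as a right query, and let $V$ be the span of the right queries. Then add a basis of $AV$ as left queries. The span $Y$ of all left queries contains $AV$, and $k:=d-1-\dim Y\ge1$.

All answers are adaptively chosen linear measurements of $A$. Given the transcript, $G=\Pi_{Y^\perp}A\,\Pi_{V^\perp}$ is therefore a standard Gaussian map from $V^\perp$ to $Y^\perp$.

The subspace $\{z\perp x:\Pi_YAz=0\}$ is determined by the transcript and has dimension at least $k$. On it, $Az=Gz$. By the singular value decomposition, it contains orthonormal vectors $z_1,\dots,z_k$ whose projections onto $V^\perp$ are orthogonal. Thus $Az_l=\alpha_l\zeta_l$, where $\alpha_l\in[0,1]$ and the $\zeta_l$ are independent standard Gaussian vectors in $Y^\perp\cong\mathbb R^k$.

If some $\alpha_l=0$, then $Az_l=0$. Otherwise, the distance from $Az_k$ to the span of the other $Az_l$ is distributed as $\alpha_k|\mathcal N(0,1)|$. In either case, with conditional probability at least $t/3$, there is a unit vector $z\perp x$ with $\|Az\|\le t$.

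Suppose also that $\|Ax\|\le t$, an event determined by the transcript. Then $A$ has norm at most $\sqrt2\,t$ on a plane, so its $(d-1)$st singular value is at most $\sqrt2\,t$. Some row of $A$ is then within $\sqrt{2d}\,t$ of the span of the other rows. Each such squared distance has the $\chi^2_2$ law, so this has probability at most $d^2t^2$. Hence
$$\Pr(\|Ax\|\le t)\cdot t/3\le d^2t^2.\qquad∎$$

### C.2 Proof of Theorem 3.3

Let $A,Z_1,\dots,Z_m$ be independent $(d-1)\times d$ standard Gaussian matrices, and let $\bar Z$ be the average of the $Z_i$. Put
$$\sigma=\frac1{100md},\qquad t=\frac1{100d^2},\qquad \Gamma=20d\sqrt m,$$
$$A_i=Z_i-\bar Z+\sigma A,\qquad f_i(x,y)=\frac{y^\top A_ix-\sigma t\,x_1}{2\Gamma}.$$
A query to $f_i$ is answered by one matrix query to $A_i$. The objective is
$$\max_{\|y\|\le1}f(x,y)=\frac\sigma{2\Gamma}\big(\|Ax\|-t\,x_1\big).\tag{14}$$

By Markov's inequality, all $\|A_i\|_F\le\Gamma$ with probability at least $0.99$. The instance is then admissible. A unit kernel vector of $A$ is uniform up to sign. So, with probability at least $0.99$, its first coordinate has magnitude at least $1/(100\sqrt d)$.

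On these events, if $\epsilon<\sigma t/(200\Gamma\sqrt d)$, every $\epsilon$-minimizer makes (14) negative. It is therefore nonzero and satisfies $\|Ax\|\le t\|x\|$. Call this *success*. A correct algorithm succeeds with probability at least $0.65$.

Let $q=\lfloor(d-3)/2\rfloor$, and suppose that the algorithm makes at most $mq/10$ queries. At most a tenth of the clients then receive more than $q$ queries. So there is a fixed client $I$ such that, with probability at least $0.55$, the algorithm succeeds and queries $I$ at most $q$ times.

Now replace the matrices by
$$A_i'=Z_i-\bar Z+\mathbf 1[i=I]\,m\sigma A.$$
The tuple $(Z_i-\bar Z)_i$ is standard Gaussian on the space of tuples with sum zero. Given $A$, the replacement is a translation within that space, of length at most $m\sigma\|A\|_F$. The joint law of $A$ and the client matrices thus changes by at most $m\sigma d/2=0.005$ in total variation.

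For the new matrices, only client $I$ depends on $A$. Generate the $Z_i$ internally, and stop if $I$ is queried more than $q$ times. This gives an algorithm with $q$ matrix queries to $A$ that succeeds with probability at least $0.54$. Lemma C.1 bounds that probability by $0.03$, a contradiction. ∎

### C.3 Proof of Corollary 3.3

Use the same matrices. Let
$$r_i(x)=\frac{(A_ix,\ \sigma t\,x_1)}{2\Gamma},$$
and give every client the outer function $(u,s)\mapsto\|u\|-s$. The compositional objective is (14).

Taking $g_i(x,y)=\frac12\|y-r_i(x)\|^2$, as in Tarzanagh et al. (2022), gives a bilevel problem with the same objective. In both cases, a query to client $i$ is answered by $O(1)$ matrix queries to $A_i$. The proof of Theorem 3.3 therefore applies. ∎

## D Other Technical Lemmas

Let $K\subset\mathbb R^d$ be a convex body. Define $\nu_\theta$, $z_\theta$, $\Sigma_\theta$, $\Lambda$ and $\phi$ as above.

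**Lemma D.1** (Bubeck and Eldan, 2015; Nesterov and Nemirovski, 1994). *The functions $\Lambda$ and $\phi$ are self-concordant, with $\nabla\Lambda(\theta)=z_\theta$ and $\nabla^2\Lambda(\theta)=\Sigma_\theta$. Consequently, for $a=\|h\|_\theta\le1/2$ and $t=\|x-z_\theta\|_\theta^*$:*

*(a) We have $(1-a)^2\Sigma_\theta\preceq\Sigma_{\theta+h}\preceq(1-a)^{-2}\Sigma_\theta$ and $\|z_{\theta+h}-z_\theta-\Sigma_\theta h\|_\theta^*\le a^2/(1-a)$.*

*(b) We have $\Lambda(\theta+h)\le\Lambda(\theta)+\langle h,z_\theta\rangle+a^2$.*

*(c) The quantity $\phi(x)-\langle\theta,x\rangle+\Lambda(\theta)$ is at least $\max\{0,\,t/2-1\}$. If $t\le1/2$, it is at most $t^2$, and $x\in K$.*

**Lemma D.2** (Lovász and Vempala, 2006, 2007).

*(a) A half-space containing $x$ has $\nu_\theta$-measure at least $1/e-\|x-z_\theta\|_\theta^*$.*

*(b) The empirical moments of $(d/\pi)^{O(1)}$ independent samples from $\nu_\theta$ satisfy (4) with probability $1-\pi$.*

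*(c) Suppose that $x_0+r_0\mathbb B\subset K\subset x_0+R_0\mathbb B$, with $x_0,r_0,R_0$ known. One can sample within total variation $\pi$ of $\nu_\theta$ with a number of membership queries polynomial in $d$, $\log(R_0/r_0)$, $\log(2+R_0\|\theta\|)$ and $\log(1/\pi)$.*

**Lemma D.3** (Nemirovski and Yudin, 1983). *Suppose that a convex function varies by at most $V$ on a known ellipsoid. The ellipsoid method finds a $\xi$-minimizer there with $O(d^2\log(2+V/\xi))$ value and subgradient evaluations, all inside the ellipsoid.*
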